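# First-Order Rewritability and Containment from EL to Horn-SHOIQ: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify FO-rewritability and containment of ontology-mediated queries for all extensions of EL by constructors of Horn-SHOIQ. As usual, we assume unique names, a given ABox signature, and only simple roles in queries. For conjunctive queries, both problems are ExpTime-complete, 2ExpTime-complete, or undecidable. They are undecidable exactly when nominals are combined with functionality or number restrictions. Already for atomic queries and $\mathcal{ELF}_\bot$ ontologies with one assertion about one individual, FO-rewritability is $\Sigma^0_2$-complete, and query evaluation realizes every non-trivial problem in PTime up to logspace reductions. The classification also corrects a published ExpTime bound for $\mathcal{ELHF}_\bot$. Without unique names, containment is undecidable even in Horn-SHIF, provided that functional roles may have subroles.

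## 1 Introduction

An ontology-mediated query (OMQ) combines a database query with an ontology that supplies domain knowledge and additional vocabulary. The standard way to run an OMQ on a relational system is to compile it into SQL, that is, into first-order logic (FO). Beyond the DL-Lite family of description logics (DLs), such a rewriting may or may not exist. One therefore wants an algorithm that decides this and produces a rewriting if there is one. For Horn DLs, algorithms were given for atomic queries (AQs) in [Bienvenu et al., 2013], and for conjunctive queries (CQs) and ontologies up to Horn-SHIF in [Bienvenu et al., 2016]. The latter paper also decides OMQ containment.

These results suggest that static analysis is unproblematic for Horn DLs. Both problems are undecidable for ALCF, but the proof depends on disjunction. Moreover, query answering in Horn-SHOIQ, which adds nominals and number restrictions to Horn-SHIF, is still in ExpTime, and in PTime in data complexity [Ortiz et al., 2011]. Since OWL ontologies routinely mention individuals, it matters whether the decision procedures extend to this logic.

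We show that they do not, and we determine the boundary. Take $\mathcal{EL}$ with $\bot$ and functional roles, and allow the ontology to contain a single assertion $S(o)$, where $S$ does not occur in the data. Then containment of AQs is undecidable and FO-rewritability is $\Sigma^0_2$-complete. Thus no algorithm terminates on exactly the rewritable inputs. Undecidability also holds for the OWL 2 RL profile. The same construction shows that every non-trivial problem in PTime is logspace-equivalent to the evaluation of such an OMQ. In contrast, every OMQ based on $\mathcal{EL}$ and a CQ is in AC$^0$, NL-complete, or PTime-complete [Lutz and Sabellek, 2022].

We then settle all other extensions of $\mathcal{EL}$ by constructors of Horn-SHOIQ. We work in the setting of [Bienvenu et al., 2016]: names are unique, the ABox signature is part of the input, and queries use only simple roles. In both Horn-SHIQ and Horn-SHOI, the two problems are ExpTime-complete for AQs and 2ExpTime-complete for CQs. The jump to 2ExpTime was previously attributed to inverse roles. We show that universal restrictions, nominals, and functional roles each cause it as well. In particular, the ExpTime upper bound stated in that paper for $\mathcal{ELHF}_\bot$ and CQs does not hold.

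Finally, we drop the unique name assumption (UNA), as OWL does. Containment then becomes undecidable even without nominals, in Horn-SHIF with subroles of functional roles.

**Related work.** Containment and FO-rewritability are decidable for expressive DLs without counting such as SHI [Bourhis and Lutz, 2016; Feier et al., 2019], and for guarded existential rules [Barceló et al., 2018a; 2018b]. For ALCF, undecidability and the failure of complexity dichotomies are shown in [Baader et al., 2016; Bienvenu et al., 2014; Lutz and Wolter, 2017]. Those proofs use disjunction to test whether a grid cell closes. Recent work on Horn DLs gives sufficient conditions for rewriting into other target languages [Carral et al., 2026].

The idea that well-founded recursion, functionality and a nominal can enforce a grid is due to Bonatti and Peron [2004], who use it for satisfiability in a $\mu$-calculus with converse. In our setting the grid lies in a finite ABox and must be recognized by Horn rules, which we achieve by a counting argument. Our upper bounds follow the plan of [Bienvenu et al., 2016], namely unraveling, locality, and tree automata. The use of automata for such problems goes back to [Cosmadakis et al., 1988].

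## 2 Preliminaries and Basic Observations

We use standard DL semantics and define TBoxes directly in normal form. An $\mathcal{EL}$ TBox is a finite set of inclusions
$$\top\sqsubseteq A,\qquad A_1\sqcap A_2\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad \exists r.A\sqsubseteq B .$$
For a set $X$ of the following features, $\mathcal{EL}[X]$ is the corresponding extension.

| Feature | Additional syntax |
|---|---|
| $\bot$ | $A\sqsubseteq\bot$ |
| $\mathcal H$ | $r\sqsubseteq s$ |
| trans | $\mathsf{trans}(r)$ |
| $\forall$ | $A\sqsubseteq\forall r.B$ |
| $\mathcal I$ | inverse roles in place of role names |
| $\mathcal F$ | $\mathsf{func}(r)$ |
| $\mathcal Q$ | $A\sqsubseteq({\le}1\,r\,B)$ and $A\sqsubseteq({\ge}n\,r\,B)$, $n$ in unary |
| $\mathcal O$ | $\{o\}\sqsubseteq A$ and $A\sqsubseteq\{o\}$ |

Horn-SHOIQ has all features, Horn-SHIQ all but $\mathcal O$, Horn-SHIF all but $\mathcal O,\mathcal Q$, and Horn-SHOI all but $\mathcal F,\mathcal Q$. Roles in queries, functionality assertions and number restrictions must be *simple*, that is, have no transitive subrole. Nested concepts are abbreviations, resolved with fresh concept names that cannot occur in the data. We make the UNA unless stated otherwise.

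An *OMQ* is a triple $Q=(\mathcal T,\Sigma,q)$ of a TBox, a finite signature, and a CQ. An *AQ* is a CQ $A(x)$. We write $(\mathcal L,\mathrm{CQ})$ and $(\mathcal L,\mathrm{AQ})$ for the OMQ languages based on the DL $\mathcal L$. A *$\Sigma$-ABox* is a finite non-empty set of assertions $A(a)$ and $r(a,b)$ over $\Sigma$. We write $\mathcal A\models Q(\mathbf a)$ if $\mathbf a$ is a tuple of individuals of $\mathcal A$ and $q(\mathbf a)$ holds in every model of $\mathcal T$ and $\mathcal A$.

Let $K$ be the set of individual names in the TBoxes under consideration. FO formulas may use these names as constants. They are evaluated in $\mathcal A$, seen as a structure with domain $\mathsf{Ind}(\mathcal A)\cup K$.

**Definition 1.** $Q$ is *FO-rewritable* if some FO formula has the same answers as $Q$ on every $\Sigma$-ABox consistent with $\mathcal T$. For $Q_i=(\mathcal T_i,\Sigma,q_i)$, we write $Q_1\subseteq Q_2$ if every answer to $Q_1$ is an answer to $Q_2$, on every $\Sigma$-ABox that is consistent with $\mathcal T_1$ and consistent with $\mathcal T_2$.

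We use the locality of FO [Libkin, 2004, Chapter 4]. Every FO formula has a radius $\rho$ such that the following hold on finite structures.

- *Gaifman locality.* The formula does not distinguish two tuples of one structure whose $\rho$-neighborhoods are isomorphic.
- *Hanf locality.* It does not distinguish $(\mathcal I,\mathbf a)$ from $(\mathcal J,\mathbf a)$ if there is a bijection $\pi$ between the domains such that, for all $c$, the $\rho$-neighborhoods of $\mathbf ac$ in $\mathcal I$ and of $\mathbf a\pi(c)$ in $\mathcal J$ are isomorphic.

Our first observation is that functional roles pass information forwards. Given $\mathsf{func}(f)$, the $\mathcal{EL}$ inclusion $C\sqcap\exists f.\top\sqsubseteq\exists f.B$ is equivalent to $C\sqsubseteq\forall f.B$. We therefore use $\forall f$ freely in $\mathcal{EL}[\mathcal F]$ when $f$ is functional.

**Example 2.** Let $\mathcal T=\{\mathsf{func}(f),A\sqsubseteq\exists f.A\}$, $\Sigma=\{A,f\}$, and $q=A(x)$. The answers are the individuals reachable along $f$ from an individual asserted to be in $A$. Hence this OMQ is not FO-rewritable.

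Theorem 9 of [Bienvenu et al., 2016] states that for $\mathcal{ELHF}_\bot$ it suffices to inspect ABoxes that consist of a small core and of trees directed away from it. In such ABoxes, the answers in the core depend only on the core, so the criterion wrongly declares our OMQ rewritable. The problem does not arise in $\mathcal{ELH}_\bot$, where no information passes from an individual to its successors.

Our second observation is that Horn-SHIQ and Horn-SHOI have a common Datalog form. A conjunction of unary and binary atoms, possibly with constants from $K$, is *local* if it has at most one variable, or has two variables that occur together in an atom. A *local program* $\Pi$ consists of

- *local rules*: safe Datalog rules with a local body and a unary or binary head;
- *goal rules* $\mathsf{goal}(\mathbf x)\leftarrow\beta$, with $\beta$ any conjunction of unary and binary atoms;
- *constraints* $\bot\leftarrow\beta$, where $\beta$ is local, or has the form $N(x)\wedge x\ne o$, or, only if $K=\emptyset$, has the form
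$$A(x)\wedge r(x,y)\wedge r(x,z)\wedge B(y)\wedge B(z)\wedge y\neq z .\tag{1}$$

In (1), $r$ may be an inverse role. Let $\Pi(\mathcal A)$ be the closure of $\mathcal A$ under the local rules. We write $\mathcal A\models\Pi(\mathbf a)$ if a goal rule yields $\mathsf{goal}(\mathbf a)$ in $\Pi(\mathcal A)$.

**Proposition 3.** *Let $Q$ be from (Horn-SHIQ, CQ) or (Horn-SHOI, CQ). One can compute in exponential time a local program $\Pi$, with polynomially many relation symbols and rules of polynomial size, such that for all $\Sigma$-ABoxes $\mathcal A$:*

1. *$\mathcal A$ is consistent with $\mathcal T$ iff $\Pi(\mathcal A)$ violates no constraint;*
2. *in that case, $\mathcal A\models Q(\mathbf a)$ iff $\mathcal A\models\Pi(\mathbf a)$.*

*If $q$ is an AQ, there is a single goal rule, and it has one variable.*

For Horn-SHIQ this is a result of Eiter et al. [2012]. Appendix A reduces Horn-SHOI to it.

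## 3 Main Results

Our first theorem is the classification.

**Theorem 4.** *Let $X$ be any set of features. FO-rewritability and containment in $(\mathcal{EL}[X],\mathrm{CQ})$ are*

1. *ExpTime-complete if $X\subseteq\{\bot,\mathcal H,\mathrm{trans}\}$;*
2. *undecidable if $X$ contains $\mathcal O$ and at least one of $\mathcal F,\mathcal Q$;*
3. *2ExpTime-complete otherwise.*

*In $(\mathcal{EL}[X],\mathrm{AQ})$, they are undecidable in Case 2 and ExpTime-complete otherwise. In all decidable cases, a rewriting can be computed whenever one exists.*

Case 1 and the ExpTime lower bounds are known. They are the functionality-free part of Theorem 5(2) in [Bienvenu et al., 2016], combined with the standard elimination of transitivity. The remaining claims are proved below. Note that Case 3 includes $\mathcal{EL}[\mathcal F]$ and $\mathcal{ELHF}_\bot$.

Case 2 needs very little of the power of nominals. Let $\mathcal{ELF}^1_\bot$ be the class of $\mathcal{EL}[\bot,\mathcal F]$ TBoxes extended by one axiom $\{o\}\sqsubseteq S$. This axiom is simply the assertion $S(o)$.

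**Theorem 5.** *In every OMQ language between $(\mathcal{ELF}^1_\bot,\mathrm{AQ})$ and (Horn-SHOIQ, CQ), FO-rewritability is $\Sigma^0_2$-complete and containment is $\Pi^0_1$-complete. Both problems remain undecidable without the UNA, also for AQs and OWL 2 RL ontologies.*

Under the UNA, it follows that the size of a smallest rewriting has no computable bound in these languages, since such a bound would put FO-rewritability in $\Pi^0_1$.

The *evaluation problem* of a fixed OMQ $Q$ is to decide $\mathcal A\models Q(\mathbf a)$, given $\mathcal A$ and $\mathbf a$. A language is *non-trivial* if it has a member and a non-member.

**Theorem 6.** *Every non-trivial language in PTime is equivalent, under logspace many-one reductions, to the evaluation problem of an OMQ from $(\mathcal{ELF}^1_\bot,\mathrm{AQ})$.*

Classifying the data complexity of these OMQs thus means classifying all of PTime. Our last result shows that the UNA matters for the decidable cases.

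**Theorem 7.** *Without the UNA, containment in (Horn-SHIF, AQ) is undecidable.*

The proof uses two different TBoxes, and functional roles that have subroles. The latter are allowed in standard Horn-SHIF, but are excluded for convenience in [Bienvenu et al., 2016].

## 4 Semantic Characterization

In this section and the next, the TBoxes are all from Horn-SHIQ or all from Horn-SHOI, and $\Pi$ is the local program for $Q$.

Call an individual *plain* if it is not in $K$. The graph $G_{\mathcal A}$ has the plain individuals of $\mathcal A$ as vertices. Two distinct vertices are *neighbors* if they occur in a common assertion. Homomorphisms between ABoxes are required to fix $K$. A homomorphism is *tame* if it maps plain individuals to plain individuals and is injective on every set that consists of a plain individual and its neighbors.

**Lemma 8.** *Let $h$ be a homomorphism from $\mathcal B$ to $\mathcal A$. If $\mathcal B\models\Pi(\mathbf a)$, then $\mathcal A\models\Pi(h(\mathbf a))$. If $h$ is tame and $\mathcal A$ is consistent with $\mathcal T$, then so is $\mathcal B$.*

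*Proof.* The map $h$ sends $\Pi(\mathcal B)$ into $\Pi(\mathcal A)$. Local rules relate two distinct plain individuals only if these are already neighbors. Hence a tame $h$ preserves the inequalities in any violation of a constraint. ∎

An ABox is *$k$-tree-like* if there is a finite undirected tree of degree at most $k$ whose nodes carry pairwise disjoint *bags* of at most $k$ individuals, such that every plain individual lies in a bag and neighbors lie in equal or adjacent bags. We regard this tree as part of the ABox. For $k\ge2$, a forest of such trees can be made into one tree by linking leaves. The following is proved in Appendix B.

**Proposition 9.** *There is a $k\geq2$, polynomial in $|Q|+|K|$, with the following property. If $\mathcal A\models\Pi(\mathbf a)$, then $\mathcal B\models\Pi(\mathbf a)$ for some $k$-tree-like $\mathcal B$ that has a tame homomorphism to $\mathcal A$ fixing $\mathbf a$.*

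By Lemma 8, non-containment is therefore always witnessed by a $k$-tree-like ABox. We fix this $k$.

For a $k$-tree-like $\mathcal A$, a node $v$, and $d\ge1$, let $\mathcal A^{v,d}$ be the union of

- $\mathcal A$ without the assertions that mention an individual from the bag of $v$, and
- a copy, with fresh plain individuals, of the restriction of $\mathcal A$ to $K$ and the bags at distance at most $d$ from $v$.

This ABox is again $k$-tree-like and maps tamely to $\mathcal A$. We call $(\mathcal A,v,\mathbf a)$ a *$d$-witness* if $\mathcal A$ is a $\Sigma$-ABox consistent with $\mathcal T$, no bag within distance $d$ of $v$ meets $\mathbf a$, and
$$\mathcal A\models Q(\mathbf a),\qquad \mathcal A^{v,d}\not\models Q(\mathbf a).$$

**Theorem 10.** *$Q$ is FO-rewritable iff there is a $d$ for which no $d$-witness exists. Given such a $d$, one can compute a rewriting that is a union of CQs with constants and equality.*

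*Proof.* ($\Rightarrow$) Let $\varphi$ be a rewriting and $(\mathcal A,v,\mathbf a)$ a $d$-witness. Let $\mathcal B$ be the copy used in $\mathcal A^{v,d}$. Obtain $\mathcal A^-$ and $\mathcal B^-$ by deleting the assertions at the bag of $v$ and at its copy, respectively. Both $\mathcal A\cup\mathcal B^-$ and $\mathcal A^-\cup\mathcal B=\mathcal A^{v,d}$ map tamely to $\mathcal A$, so both are consistent. Only the first has the answer $\mathbf a$.

View both as structures on the same set of plain individuals, reading an assertion between a plain individual and a name from $K$ as a unary fact. They have the same assertions over $K$ alone. Thus $\varphi$ translates into one formula over these structures, with quantifiers relativized to the individuals that occur in assertions. Its radius $\rho$ is bounded in terms of $\varphi$ alone.

Suppose $d\ge3\rho+2$. Let $\pi$ exchange every individual in a bag within distance $\rho+1$ of $v$ with its copy, and fix all others. The $\rho$-neighborhood of an exchanged individual lies in the copied region and is neither adjacent to nor overlapping with that of $\mathbf a$. The $\rho$-neighborhoods of the other individuals are the same in both structures. So $\pi$ satisfies the condition of Hanf locality, a contradiction.

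($\Leftarrow$) Suppose there is no $d$-witness. The bags within distance $d$ of a node contain at most $b=k(k+1)^d$ individuals. Put $s=(n+1)b$, where $n$ is the arity of $q$, and call a connected component *large* if it has more than $s$ vertices.

Let $\mathcal A$ be consistent and $\mathcal A\models Q(\mathbf a)$. Consider the consistent $k$-tree-like ABoxes $\mathcal B$ with $\mathcal B\models Q(\mathbf a)$ that have a homomorphism to $\mathcal A$ fixing $\mathbf a$. By Proposition 9 there is one. Choose one with the fewest individuals in large components of $G_{\mathcal B}$.

If there is a large component, it contains an individual whose node $v$ has distance greater than $d$ from every bag that meets $\mathbf a$. As $(\mathcal B,v,\mathbf a)$ is not a $d$-witness, $\mathcal B^{v,d}$ is also among the ABoxes considered. Its copied part has no large component, and its original part has lost an individual from a large component. This contradicts the choice of $\mathcal B$.

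So $G_{\mathcal B}$ has no large component. Among the components that avoid $\mathbf a$, keep one of each isomorphism type over $K$. The result is homomorphically equivalent to $\mathcal B$, and its size has a bound computable from $Q$ and $d$. Now take all pairs $(\mathcal C,\mathbf c)$ within this bound such that $\mathcal C$ is a $\Sigma$-ABox with $\mathcal C\models\Pi(\mathbf c)$, view them as CQs, and form their disjunction. We have just shown that it returns every answer. By Lemma 8 it returns only answers. ∎

The characterization needs no connectedness assumption on $q$. This is useful because nominals let distant parts of an ABox interact even when $q$ is connected.

## 5 Constructing Automata

We encode a $k$-tree-like ABox and a tuple $\mathbf a$ by choosing a root. Each node is labeled with the assertions over its bag, the bag of its parent, and $K$. The labels also mark the components of $\mathbf a$. The alphabet has exponential size.

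We use two-way alternating parity automata on finite trees (TWAPAs). They can be complemented and intersected with polynomial blowup. A TWAPA can be converted into a nondeterministic tree automaton in time exponential in its number of states and the branching degree, and polynomial in its remaining size [Vardi, 1998].

**Proposition 11.** *For polynomially bounded $k$, one can construct in exponential time*

1. *a TWAPA with polynomially many states that accepts an encoding iff $\Pi(\mathcal A)$ violates a constraint;*
2. *a TWAPA that accepts an encoding iff $\mathcal A\models\Pi(\mathbf a)$. It has exponentially many states, and polynomially many if $q$ is an AQ.*

The construction is in Appendix C. To decide $Q_1\subseteq Q_2$, we intersect the automata for consistency with $\mathcal T_1$, for consistency with $\mathcal T_2$, for $Q_1$, and for the complement of $Q_2$. We then test emptiness on well-formed encodings. This takes double exponential time, and single exponential time for AQs.

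For FO-rewritability, we root the tree at $v$. We additionally mark a set $Z$ of nodes that contains $v$, is closed under parents, and has no bag meeting $\mathbf a$. Define $\mathcal A^{v,Z}$ like $\mathcal A^{v,d}$, but copying the bags in $Z$. This ABox is described by the same labeled tree with bags of twice the size, so Proposition 11 applies to it. We obtain a nondeterministic top-down automaton $\mathfrak B$ that accepts iff $\mathcal A$ is consistent, $\mathcal A\models\Pi(\mathbf a)$, and $\mathcal A^{v,Z}\not\models\Pi(\mathbf a)$. Its size is double exponential, and single exponential for AQs.

By monotonicity of $\Pi$, a $d$-witness exists iff $\mathfrak B$ accepts a tree in which all nodes of depth at most $d$ are marked. Let $S_j$ be the set of states from which $\mathfrak B$ accepts a tree whose nodes of depth less than $j$ are all marked. The set $S_0$ is found by the usual emptiness test. A state is in $S_{j+1}$ iff it has a transition on a marked label that sends all children to states in $S_j$. The sequence is decreasing, so it stabilizes after at most as many rounds as there are states.

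By Theorem 10, $Q$ is FO-rewritable iff the limit contains no initial state. In that case the computation also yields a suitable $d$. This proves the upper bounds in Theorem 4 for Horn-SHIQ and Horn-SHOI, and every logic outside Case 2 is contained in one of these two.

## 6 Lower Bounds

Every logic in Case 3 has one of the features $\mathcal I,\forall,\mathcal F,\mathcal Q,\mathcal O$, and $\mathcal Q$ can express $\mathcal F$. The following thus completes Case 3.

**Theorem 12.** *FO-rewritability and containment are 2ExpTime-hard for CQs in each of $\mathcal{EL}[\mathcal I]$, $\mathcal{EL}[\forall]$, $\mathcal{EL}[\mathcal F]$, and $\mathcal{EL}[\mathcal O]$.*

*Proof.* We reduce from the following problem, which is 2ExpTime-hard by Theorem 17(2) of [Bienvenu et al., 2016]. The input is a Boolean monadic Datalog program $\Pi_0$ and a Boolean CQ $q_0$ over a schema $\Sigma_0$ of unary and binary relations. The program has no constants and its rule bodies are tree-shaped. The question is whether $\Pi_0\subseteq q_0$. The case of $\mathcal I$ is known from that paper. We give a reduction for it that adapts to the other three.

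**Inverse roles.** Splitting rule bodies along their edges turns $\Pi_0$ into $\mathcal{EL}[\mathcal I]$ inclusions whose right-hand sides are concept names outside $\Sigma_0$. They derive a concept name $\mathit{Goal}$ somewhere iff $\Pi_0$ is true. Relativize them to a fresh concept name $R$, so that they see only individuals in $R$. Obtain $\mathcal T$ by adding
$$R\sqsubseteq \mathit{On},\qquad \exists u.W\sqsubseteq W,\qquad \exists s.(\mathit{Goal}\sqcap W)\sqsubseteq \mathit{On}.$$
Let $\Sigma=\Sigma_0\cup\{R,W,s,u\}$. Obtain $q$ from $q_0$ by adding $\mathit{On}(x)$ for every variable $x$. Put $Q=(\mathcal T,\Sigma,q)$ and $Q'=(\mathcal T,\Sigma,\exists x\,\mathit{Goal}(x))$.

Suppose $\Pi_0\subseteq q_0$. If $\mathit{Goal}$ is derived, then $q_0$ has a match inside $R$. If it is not derived, then $\mathit{On}$ coincides with $R$. Hence $Q'\subseteq Q$, and $q_0$ relativized to $R$ is a rewriting of $Q$.

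Suppose instead that some database satisfies $\Pi_0$ but not $q_0$. Put all its individuals in $R$, and let $a$ be one for which $\mathit{Goal}$ is derived. Add a disjoint copy of $q_0$, with an $s$-edge from each of its individuals to $a$. This ABox witnesses $Q'\not\subseteq Q$. Now add two equally long fresh $u$-paths, the first starting at $a$ and the second isolated. Then $Q$ holds if $W$ is asserted at the end of the first path, and fails if $W$ is asserted at the end of the second instead. Since the paths can be arbitrarily long, Hanf locality shows that $Q$ is not FO-rewritable.

**Universal restrictions.** After normalization, inverse roles occur only in inclusions $\exists r^-.A\sqsubseteq B$. These are equivalent to $A\sqsubseteq\forall r.B$.

**Functional roles.** Replace each role name $r\in\Sigma_0$ by functional roles $r_1,r_2$, and read $r_1(c,a),r_2(c,b)$ as $r(a,b)$. Replace
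$$\exists r.A\sqsubseteq B\ \text{ by }\ \exists r_2.A\sqsubseteq\forall r_1.B,\qquad \exists r^-.A\sqsubseteq B\ \text{ by }\ \exists r_1.A\sqsubseteq\forall r_2.B .$$
Replace each query atom $r(x,y)$ by $r_1(z,x)\wedge r_2(z,y)$ with $z$ fresh. On a consistent ABox, the new OMQs behave as the old ones do on its reading. Conversely, subdividing the $\Sigma_0$-edges of an ABox gives a consistent ABox that is read as the original one. Both halves of the argument carry over.

**Nominals.** Replace each $r^-$ by a fresh role name $\bar r$, which is added to $\Sigma$. The query must now express "$r(x,y)$ or $\bar r(y,x)$". We simulate this disjunction with constants, in the spirit of [Benedikt et al., 2012]. Take fresh roles $c,t_1,t_2\notin\Sigma$ and add, for all role names $r\in\Sigma_0$,
$$\begin{aligned}
\mathit{On}&\sqsubseteq\exists r.\{o_0\}\sqcap\exists\bar r.\{o_0\}\sqcap\exists c.\{o_0\},\\
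\mathit{On}&\sqsubseteq\exists c.(\exists t_1.\{o_1\}\sqcap\exists t_1.\{o_2\}\sqcap\exists t_2.\{o_1\}\sqcap\exists t_2.\{o_2\}),\\
\{o_0\}&\sqsubseteq\exists c.\{o_0\}\sqcap\exists t_1.\{o_1\}\sqcap\exists t_2.\{o_2\}.
\end{aligned}$$
Replace each query atom $r(x,y)$ by the following, with fresh quantified variables:
$$\begin{aligned}
&r(x,y')\wedge c(y',z_1)\wedge c(y,z_1)\wedge t_1(z_1,z)\ \wedge\\
&\bar r(y,x')\wedge c(x',z_2)\wedge c(x,z_2)\wedge t_2(z_2,z).
\end{aligned}\tag{2}$$
In the universal model, the only unnamed elements are one private $c$-successor for each individual in $\mathit{On}$. For $a,b$ in $\mathit{On}$, we claim that (2) holds at $(a,b)$ iff $r(a,b)$ or $\bar r(b,a)$ holds in that model.

If $r(a,b)$ holds, take $y'=b$, its private successor for $z_1$, $x'=z_2=o_0$, and $z=o_2$. The case of $\bar r(b,a)$ is symmetric. Conversely, $z_1$ and $z_2$ cannot both be $o_0$, since then there is no value for $z$. If $z_1$ is private, then $y'=b$. If $z_2$ is private, then $x'=a$. This proves the claim.

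Consider the $\Sigma_0$-database induced on $R$ when $r(x,y)$ is read as
$$r(x,y)\vee\bar r(y,x)\vee x=o_0\vee y=o_0 .$$
By the claim, $q_0$ holds in this database iff the new query has a match that sends the original variables into $R$. If $\mathit{Goal}$ is derived, then $\Pi_0$ holds in this database. So if $\Pi_0\subseteq q_0$, we obtain containment and an FO-rewriting as before. Otherwise, we use the earlier ABoxes, avoiding the names $o_i$ and adding $\bar r(b,a)$ for each assertion $r(a,b)$ with $r\in\Sigma_0$. ∎

## 7 Undecidability

Let $M$ be a deterministic one-tape Turing machine with input alphabet $\Delta$ that is confined to the cells of its non-empty input. Its initial state $s_0$ is not accepting. The head disappears if it leaves the input cells or has no transition, and the accepting state has no transitions. We say that $M$ *accepts $w$ in $t$ steps* if the $t$-th configuration has the head on the last cell and in the accepting state. For each $w$ there is at most one such $t$. Let $L(M)$ be the set of accepted words.

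For $|w|=n$, write the configurations $c_0,c_1,\dots$ as words of length $n$, and let $x_0x_1x_2\cdots=\#c_0\#c_1\#\cdots$. There is a function $\delta$, depending only on $M$, such that
$$x_{i+n+2}=\delta(x_i,x_{i+1},x_{i+2})\quad\text{for all } i\ge0 .$$
We lay this word out along a role $f$, and use a role $g$ to jump $n+2$ places ahead. The difficulty is to verify that $g$ always jumps the same distance, since an $\mathcal{EL}$ concept cannot test whether a cycle closes.

Let $\Sigma$ consist of the roles $f,g,h$ and the concept names $E$ and $I_a$ for $a\in\Delta\cup\{\#\}$. The TBox $\mathcal T_M$ has six groups of axioms.

**(T1) Basic constraints.** The roles $f,g,h$ are functional, the $I_a$ are pairwise disjoint, and
$$\{o\}\sqsubseteq S,\qquad E\sqcap\exists f.\top\sqsubseteq\bot .$$

**(T2) Reading the input.** For $a\in\Delta$:
$$\begin{aligned}
S&\sqsubseteq X_\#\sqcap\forall f.J_0, & J_0\sqcap I_a&\sqsubseteq X_{(s_0,a)}\sqcap\forall f.J_1,\\
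J_1\sqcap I_a&\sqsubseteq X_a\sqcap\forall f.J_1, & J_1\sqcap I_\#&\sqsubseteq X_\#\sqcap\forall f.J .
\end{aligned}$$

**(T3) Permits.** Each position after the input issues at most one permit $P$:
$$S\sqcap\exists g.J\sqsubseteq\forall g.B,\qquad B\sqsubseteq\forall f.B\sqcap\forall h.P .$$

**(T4) Two pointers.** Each step of $A$ needs a permit and advances $C$ by at most one position:
$$S\sqcap P\sqsubseteq A,\qquad A\sqsubseteq\forall f.A'\sqcap\forall g.C,\qquad C\sqsubseteq\forall f.C',\qquad A'\sqcap P\sqcap\exists g.C'\sqsubseteq A .$$

**(T5) Computation.** For all symbols $\alpha,\beta,\gamma$:
$$A\sqcap X_\alpha\sqcap\exists f.(X_\beta\sqcap\exists f.X_\gamma)\sqsubseteq\forall g.X_{\delta(\alpha,\beta,\gamma)} .$$

**(T6) Acceptance.** For all symbols $\alpha$ that contain the accepting state:
$$X_\alpha\sqcap\exists f.(X_\#\sqcap C\sqcap E)\sqsubseteq\mathit{Acc},\qquad\exists f.\mathit{Acc}\sqsubseteq\mathit{Acc},\qquad S\sqcap\mathit{Acc}\sqsubseteq\mathit{Goal}.$$

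The OMQ $Q_M=(\mathcal T_M,\Sigma,\mathit{Goal}(x))$ is in $(\mathcal{ELF}^1_\bot,\mathrm{AQ})$. A $\Sigma$-ABox is consistent iff it satisfies the functionality and $\bot$-axioms of (T1). The entailed concept assertions are then obtained by applying the remaining axioms as Datalog rules.

Let $w=w_1\cdots w_n$ and $t\geq1$. Put $m=n+2$ and $N=(t+1)(n+1)$. A *$(w,t)$-helix* is an ABox on distinct individuals $p_0=o,p_1,\dots,p_N$ that consists of

- $f(p_i,p_{i+1})$ for $i<N$, and $E(p_N)$;
- $I_{w_i}(p_i)$ for $1\le i\le n$, and $I_\#(p_{n+1})$;
- $g(p_i,p_{i+m})$ for $i\le N-m$;
- $h$-assertions that form a bijection from $\{p_m,\dots,p_N\}$ to $\{p_0,\dots,p_{N-m}\}$.

Every helix is consistent. It is *accepting* if $M$ accepts $w$ in $t$ steps.

**Lemma 13.** *Let $\mathcal A$ be a $\Sigma$-ABox consistent with $\mathcal T_M$. Then $\mathcal A\models Q_M(a)$ iff $a=o$ and $\mathcal A$ contains an accepting helix.*

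*Proof.* ($\Leftarrow$) Group (T2) derives $X_{x_i}(p_i)$ for $i<m$, and $J(p_m)$. Group (T3) then derives $P(p_i)$ for all $i\le N-m$. By induction on $i\le N-m$, groups (T4) and (T5) derive $A(p_i)$, $C(p_{i+m})$ and $X_{x_{i+m}}(p_{i+m})$. Group (T6) yields $\mathit{Goal}(o)$.

($\Rightarrow$) We identify each concept name with the set of individuals for which it is derived. Since $S=\{o\}$, we have $a=o$. Since $o\in\mathit{Acc}$, the $f$-path from $o$ reaches an individual in $E$, which has no $f$-successor. The path is thus a finite sequence of distinct individuals $p_0,\dots,p_N$. Moreover, $p_N\in C\cap X_\#$, and $p_{N-1}\in X_\alpha$ for an accepting $\alpha$.

As $C$ is non-empty, so are $A$, $P$ and $B$. Hence $g(o)\in J$. The $I_a$ are disjoint, so (T2) reads a unique word $w$, and $J=\{p_m\}$ for $m=|w|+2$. It follows that $g(o)=p_m$ and $B=\{p_m,\dots,p_N\}$. Since $h$ is functional and $P=h(B)$,
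$$|P|\le N-m+1 .$$

Every individual in $A$ other than $o$ is the $f$-successor of one that entered $A$ earlier. So $A$ is an initial segment of the path, and its members enter it from left to right. Also $A\subseteq P$.

We have $C=g(A)$. When an individual other than $o$ enters $A$, its $g$-successor is already in $C'$. So every individual in $C$ other than $p_m$ is the $f$-successor of one that entered $C$ earlier. As $p_N\in C$, we get $C=\{p_m,\dots,p_N\}$. Therefore
$$N-m+1=|C|\le|A|\le|P|\le N-m+1 .$$
Thus $A=P=\{p_0,\dots,p_{N-m}\}$, and both $g\colon A\to C$ and $h\colon B\to P$ are bijections.

We now show $g(p_i)=p_{m+i}$ by induction on $i$. The case $i=0$ was seen above. Just before $p_i$ enters $A$, for $i>0$, the concept $C$ has been derived at most for $g(p_0),\dots,g(p_{i-1})$. These are $p_m,\dots,p_{m+i-1}$. Since $g(p_i)$ is in $C'$ at that moment, it is one of $p_{m+1},\dots,p_{m+i}$. Injectivity leaves only $p_{m+i}$.

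An induction on derivations now shows that (T2) and (T5) derive no $X$-assertions other than $X_{x_i}(p_i)$. Hence $x_N=\#$ and $x_{N-1}$ is accepting. So $N=(t+1)(|w|+1)$ for some $t$, and $M$ accepts $w$ in $t$ steps. ∎

**Proof of Theorem 5.** Consistency and certain answers are decidable in Horn-SHOIQ [Ortiz et al., 2011]. By Definition 1, containment is therefore in $\Pi^0_1$ and FO-rewritability in $\Sigma^0_2$.

Given any Turing machine, one can compute an $M$ as above that accepts exactly the encodings of its halting computations. So emptiness of $L(M)$ is $\Pi^0_1$-hard and finiteness of $L(M)$ is $\Sigma^0_2$-hard. By Lemma 13, $L(M)=\emptyset$ iff $Q_M\subseteq(\mathcal T_M,\Sigma,D(x))$, where $D$ is a fresh concept name. We show next that $Q_M$ is FO-rewritable iff $L(M)$ is finite.

If $L(M)$ is finite, there are finitely many accepting helices up to isomorphism. View each as a CQ with the constant $o$ and the additional atom $x=o$. Their disjunction returns all answers by Lemma 13. It returns only answers because derivations are preserved under homomorphisms that fix $o$.

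Let $L(M)$ be infinite and suppose there is a rewriting. Treat $o$ as an additional free variable, and let $\rho$ be the radius of the resulting formula. Accepting helices have degree at most six and unbounded size. So some accepting helix $\mathcal H$ has an $f$-assertion $e$ at distance greater than $\rho$ from $o$. Form the disjoint union of $\mathcal H$ and $\mathcal H\setminus\{e\}$, with $o_1$ and $o_2$ the two copies of $o$. These have isomorphic $\rho$-neighborhoods. By Lemma 13, $o$ is an answer if we give the name $o$ to $o_1$, but not if we give it to $o_2$. This contradicts Gaifman locality.

Now drop the UNA. An ABox then behaves as its quotient by the equalities that functionality forces behaves under the UNA. So $Q_M$ has no answers on consistent ABoxes iff $L(M)=\emptyset$. This settles containment, and shows that $Q_M$ is FO-rewritable if $L(M)=\emptyset$.

If $L(M)\ne\emptyset$, take an accepting helix. Replace $f(o,p_1)$ by the assertions $f(o,b_0)$ and $f(c_j,b_{j-1}),f(c_j,b_j)$ for $1\le j\le\ell$, where $b_\ell=p_1$ and the other new names are fresh. Functionality identifies all $b_j$, so $o$ is an answer. After deleting an assertion $e$ in the middle of this zigzag, the $f$-successor of $o$ carries no input letter, and $o$ is not an answer. For large $\ell$, the assertion $e$ is far from $o$, and the preceding locality argument shows that $Q_M$ is not FO-rewritable.

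Finally, when $\forall$ is read as a genuine universal restriction, $\mathcal T_M$ is an OWL 2 RL ontology. ∎

Case 2 of Theorem 4 follows. If $\bot\notin X$, we use the UNA and replace each $C\sqsubseteq\bot$ by $C\sqsubseteq\{o\}$ and $C\sqsubseteq\{o'\}$. The extra constant is isolated in the locality argument and does not affect it.

**Proof of Theorem 6.** Let $L$ be non-trivial and in PTime. By attaching a clock, we obtain a multi-tape machine that decides $u\in L$ in exactly $p(|u|)$ steps, for a polynomial $p$. Let $M$ first check that its input has the form ${\vdash}u\square^j{\dashv}$. It then simulates each step by a fixed number of sweeps over the whole tape. It also advances a marker by one cell per simulated step, and gets stuck if the marker reaches $\dashv$. Thus $M$ accepts iff $u\in L$ and $|u|+j\ge p(|u|)$, and it does so in $t(|u|,j)$ steps for a fixed polynomial $t$.

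To reduce $L$ to the evaluation of $Q_M$, put $j=p(|u|)$ and output a $({\vdash}u\square^j{\dashv},\,t(|u|,j))$-helix together with $o$.

Conversely, given $\mathcal A$ and $a$, check consistency and output a fixed member of $L$ if it fails. Otherwise follow $f$ from $o$ to determine whether $\mathcal A$ contains a helix. Its word and its parameter $t$ are then unique. Check that $a=o$, that the word is ${\vdash}u\square^j{\dashv}$ with $|u|+j\ge p(|u|)$, and that $t=t(|u|,j)$. If all checks succeed, output $u$, and otherwise a fixed non-member of $L$. Both reductions need only logarithmic space, and they are correct by Lemma 13. ∎

Theorem 7 rests on a different effect. Without the UNA, two TBoxes can identify different individuals of the same ABox. One can then maintain the left half of a tape and the other the right half. The proof is in Appendix D.

## 8 Conclusion

Under the UNA, Horn-SHIQ and Horn-SHOI are the maximal logics in our family for which FO-rewritability and containment are decidable. Beyond them, a tool can detect FO-rewritability only through sufficient conditions or further restrictions on the ontology.

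We leave open whether FO-rewritability in Horn-SHIQ is decidable without the UNA. The proof of Theorem 7 needs two TBoxes and does not apply. It would also be interesting to know whether Theorem 5 survives when all symbols may occur in the data.

# Appendix

## A Proofs for Section 2

**Proof of Proposition 3.** Transitivity and at-least restrictions can be eliminated in polynomial time, preserving consistency and the answers to queries with simple roles [Kazakov, 2009; Ortiz et al., 2011]. Local rules can define a predicate for $\mathsf{Ind}(\mathcal A)$, which we require of all answer variables. They can also define a predicate for $\mathsf{Ind}(\mathcal A)\cup K$, which plays the part of $\top$.

Without nominals, we use the following result of Eiter et al. [2012]. From $\mathcal T$ and $q$ one can compute in exponential time a Datalog program with constraints, entailed by $\mathcal T$, and a set of CQs of polynomial size, both over the symbols of $\mathcal T$ and $q$. An ABox is consistent with $\mathcal T$ iff its closure under the program violates no constraint. In that case, the closure contains all entailed concept assertions, and the CQs return the certain answers on it. All bodies in the program are local, except for one constraint of the form (1) for each at-most restriction. Taking the CQs as goal rules gives $\Pi$. For an AQ, the query itself serves as the goal rule.

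Now let $\mathcal T$ be a Horn-SHOI TBox. Obtain $\mathcal T'$ by replacing each $\{o\}$ with a fresh concept name $N_o$ and adding
$$N_o\sqcap A\sqsubseteq G_{o,A},\qquad N_o\sqcap G_{o,A}\sqsubseteq A,\qquad\exists r.G_{o,A}\sqsubseteq G_{o,A}.$$
Here $A$ ranges over the concept names of $Q$ and the names $N_{o'}$, and $r$ ranges over the role names of $\mathcal T$ and their inverses. Take the program for $\mathcal T'$. For every $o\in K$ and each of the new names $G$, add
$$N_o(o),\qquad G(o)\leftarrow G(x),\qquad G(x)\leftarrow G(o)\wedge\top(x),\qquad\bot\leftarrow N_o(x)\wedge x\ne o .$$

Any model $\mathcal I$ of $\mathcal T$ and $\mathcal A$ expands to a model of $\mathcal T'$ and of these rules. Interpret $N_o$ as $\{o\}$, and $G_{o,A}$ as the whole domain if $o\in A^{\mathcal I}$ and as the empty set otherwise. Hence, if $\mathcal A$ is consistent, $\Pi(\mathcal A)$ violates no constraint.

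Conversely, suppose that no constraint is violated. Then $\Pi(\mathcal A)$ is consistent with $\mathcal T'$. Let $\mathcal U$ be their canonical model, which on individuals has just the concept assertions of $\Pi(\mathcal A)$. Every element of $\mathcal U$ is connected to an individual by roles of $\mathcal T$, so each $G_{o,A}$ is empty or total in $\mathcal U$. Thus all elements of $N_o^{\mathcal U}$ satisfy the same concept names of $\mathcal T'$. The only individual among them is $o$, and therefore the sets $N_o^{\mathcal U}$ are pairwise disjoint.

Collapse each $N_o^{\mathcal U}$ to $o$. Since $\mathcal T'$ has neither counting nor transitivity, identifying elements that satisfy the same concept names preserves its axioms. The result $\mathcal U'$ is thus a model of $\mathcal T$ and $\mathcal A$. It is universal, because the homomorphism from $\mathcal U$ to the expansion of any model $\mathcal I$ factors through $\mathcal U'$.

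Consider all CQs obtained from $q$ as follows. Select some variables $x$ and a name $o_x\in K$ for each. Replace every occurrence of a selected $x$ in an atom by its own fresh quantified variable $x'$, and add $N_{o_x}(x')$ and $N_{o_x}(x)$. A tuple of individuals is an answer to $q$ in $\mathcal U'$ iff it is an answer to one of these CQs in $\mathcal U$. There are exponentially many of them, each of polynomial size. We take as goal rules the CQs that the result of Eiter et al. provides for them and $\mathcal T'$. For an AQ this step is unnecessary, as individuals satisfy the same concept names of $Q$ in $\mathcal U$ and $\mathcal U'$. ∎

## B Proofs for Section 4

**Proof of Proposition 9.** Fix a match of a goal rule that yields $\mathbf a$, and fix one assertion of $\mathcal A$. Let $C$ be the set of plain individuals in the match or in that assertion. Let $R$ consist of $C$ and one vertex from each component of $G_{\mathcal A}$ that misses $C$.

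Let $V$ be the set of walks $a_0\cdots a_j$ in $G_{\mathcal A}$ such that $a_0\in R$, $a_1\notin C$ if $j\ge1$, and always $a_{i+2}\ne a_i$. Two walks are *adjacent* if one extends the other by one step, or if both are elements of $C$ and are neighbors in $G_{\mathcal A}$. Let $\tau$ send each walk to its last vertex and fix $K$. Then $\tau$ reaches every plain individual. It maps the walks adjacent to $u$ bijectively to the neighbors of $\tau(u)$.

A *lift* of a fact is a $\tau$-preimage whose plain individuals are equal or adjacent. Let $\mathcal U$ be the possibly infinite set of all lifts of assertions in $\mathcal A$. Then $\tau$ is a tame homomorphism from $\mathcal U$ to $\mathcal A$.

Every lift of a fact in $\Pi(\mathcal A)$ is in $\Pi(\mathcal U)$. Indeed, an applicable instance of a local rule has at most two plain individuals, and if there are two they are neighbors. So any lift of its head extends to a lift of the whole instance, and we can argue by induction on derivations. In particular, the fixed match is a match in $\Pi(\mathcal U)$.

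For each fact in $\Pi(\mathcal U)\setminus\mathcal U$, choose one rule instance that derives it at the earliest stage. Following these choices back from the match gives a finite derivation. Let $\mathcal B$ consist of the assertions of $\mathcal U$ that it uses, together with the fixed assertion. Then $\mathcal B\models\Pi(\mathbf a)$.

Take $C$ as one bag and every other plain individual of $\mathcal B$ as a singleton bag. The assertions of $\mathcal B$ connect these bags into a forest. It remains to bound its degree. Let $\mu$ be a polynomial bound on the number of possible facts without plain individuals, and on the number of those with one given plain individual and no other.

Let $u'$ be a one-step extension of a walk $u$, and suppose that the derivation uses a walk with prefix $u'$. On a branch of the derivation that leads from the match to such a use, consider the first instance that involves a walk with prefix $u'$. Its head involves no such walk. So the head has no plain individual, or has $u$ as its only one. Each such head has one chosen instance, and that instance determines $u'$. Hence there are at most $2\mu$ such $u'$ for each $u$. The degree of the forest is thus polynomial, and linking leaves makes it a tree. ∎

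## C Proofs for Section 5

**Proof of Proposition 11.** At a node, call an individual *visible* if it is in $K$, in the bag of the node, or in an adjacent bag. There are polynomially many visible individuals. We refer to the plain ones by a direction and a position in the bag. We let each label record which child its node is, so that these references can be updated when the automaton moves. Exactly the finite runs are accepting.

There is one state for each fact about visible individuals. In this state, the automaton moves to a node whose bag contains a plain individual of the fact. If the fact has none, it walks to a node of its choice. It then either verifies that the fact is an assertion, or chooses an instance of a local rule over visible individuals with this head and verifies all body facts. Since rules are local, these polynomially many states verify exactly the facts of $\Pi(\mathcal A)$.

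All individuals in a violation of a constraint are visible from a single node. For Point 1, the automaton therefore guesses a node and a violating instance, and verifies its facts. A goal rule with one variable is handled in the same way, with the marks for $\mathbf a$ treated as unary facts.

For general goal rules, we add a state for every subset of a rule body in which some variables have been replaced by visible individuals. There are exponentially many such states. The automaton may

- replace a variable by a visible individual;
- split the set universally into parts that share no variable;
- move to an adjacent node, if all individuals in the set remain visible;
- verify a single variable-free atom as above.

This procedure is clearly sound. For completeness, fix a match. At each node, replace exactly the variables that are matched to $K$ or to the current bag, and split as far as possible. In a part that still has variables, all of them are matched behind one adjacent node $v'$, which is not the node just left. Every plain individual in this part shares an atom with one of these variables. It therefore lies in the current bag and remains visible at $v'$. So the automaton can move to $v'$ and continue. ∎

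## D Proofs for Section 7

**Proof of Theorem 7.** We reduce from the halting problem for a deterministic Turing machine $M$ started on a blank two-way infinite tape.

We first split each step of $M$ into changes of a single letter. The letters are tape symbols, head letters $(s,a)$, and markers $\langle b,\theta\rangle$ with $b$ a tape symbol and $\theta$ a transition. If $\theta$ takes $(s,a)$ to the state $s'$, writes $a'$, and moves right, we use the rules
$$(s,a)\,b\to(s,a)\langle b,\theta\rangle,\qquad(s,a)\langle b,\theta\rangle\to a'\langle b,\theta\rangle,\qquad a'\langle b,\theta\rangle\,c\to a'(s',b)\,c$$
for all tape symbols $b,c$. For left moves we use the mirror images. By adding context letters, we write all rules in the form $abc\to ab'c$.

Call a two-way infinite word *well-formed* if it consists of tape symbols except for one factor, which is a head letter, or $(s,a)\langle b,\theta\rangle$ or $a'\langle b,\theta\rangle$ as above, or a mirror image for a left move. Applying a rule forwards or backwards preserves well-formedness. A well-formed word has at most one successor, and none if it contains the halting state. So the property of leading to the halting state is invariant under steps in both directions. As in [Post, 1947], it follows that $M$ halts iff the initial word can be converted, by steps in either direction, into a word that contains the halting state.

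Let $\Sigma$ contain a concept name $\mathit{Start}$ and a role name $p$ for each tuple $(a,b,b',c)$ such that $b=b'$ or $abc\to ab'c$ is a rule. The TBox $\mathcal T_1$ declares a role $\ell$ functional and concept names $L_a$ pairwise disjoint, and contains, for all $p=(a,b,b',c)$,
$$\begin{gathered}
p\sqsubseteq\ell,\qquad\exists p.\top\sqsubseteq L_b,\qquad\exists p^-.\top\sqsubseteq L_a,\\
\mathit{Start}\sqsubseteq L_{(s_0,\square)}\sqcap\exists\ell.V,\qquad V\sqsubseteq L_\square\sqcap\exists\ell.V,\\
\exists p.Y\sqsubseteq Y,\qquad\exists p^-.Y\sqsubseteq Y,\qquad\mathit{Start}\sqcap Y\sqsubseteq\mathit{Goal}.
\end{gathered}$$
It also contains $\exists p.\top\sqsubseteq Y$ if $b$ contains the halting state, in which case we call $p$ *halting*. The TBox $\mathcal T_2$ declares a role $r$ functional and concept names $R_a$ pairwise disjoint, and contains
$$p^-\sqsubseteq r,\qquad\exists p.\top\sqsubseteq R_c,\qquad\exists p^-.\top\sqsubseteq R_{b'},\qquad\mathit{Start}\sqsubseteq V,\qquad V\sqsubseteq R_\square\sqcap\exists r.V .$$
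Let $Q_i=(\mathcal T_i,\Sigma,\mathit{Goal}(x))$. The OMQ $Q_2$ has no answers on ABoxes consistent with $\mathcal T_2$. We show that $Q_1\not\subseteq Q_2$ iff $M$ halts.

Suppose that $\mathcal A$ is consistent with each TBox and has an answer to $Q_1$. The connected component of that answer contains a $\mathit{Start}$-assertion and an assertion with a halting role. Otherwise, take a disjoint union of models of the components. In the relevant one, make $\mathit{Goal}$ empty, together with either $\mathit{Start}$, or $Y$ and the halting roles. This yields a countermodel.

Fix a model $\mathcal I_i$ of $\mathcal T_i$ and $\mathcal A$ for $i=1,2$. An individual has the *left word* $\cdots a_2a_1a_0$ if its $\ell$-path in $\mathcal I_1$ never ends and the $j$-th element is in $L_{a_j}$. *Right words* $a_0a_1a_2\cdots$ are defined in the same way from $r$ and the $R_a$ in $\mathcal I_2$. A $\mathit{Start}$-individual has both words, and their concatenation is the initial word.

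Let $p(e,e')\in\mathcal A$ with $p=(a,b,b',c)$. If one of $e,e'$ has both words, then so does the other. They have the form $(uab,\,cv)$ for $e$ and $(ua,\,b'cv)$ for $e'$. Their concatenations are thus equal or differ by one rule application. Following a path in $\mathcal A$, we convert the initial word into one that contains the halting state. So $M$ halts.

Conversely, suppose that $M$ halts. We use pairs of a left and a right word as individual names, and assert $\mathit{Start}$ for the initial pair. We follow the rewriting sequence, connecting successive pairs by roles as in the preceding paragraph. Roles with $b=b'$, used in either direction, move the cut to the next letter to be changed. We end by moving the cut across the halting letter. This gives a finite connected ABox in which $\mathcal T_1$ derives $\mathit{Goal}$ for the initial pair.

For a model of $\mathcal T_1$, take all left-infinite words as the domain and interpret each individual as its left word. Let $\ell$ delete the last letter and $L_a$ test it. Let $V$ contain only the blank word, let $Y$ and $\mathit{Goal}$ be total, and interpret the symbols of $\Sigma$ by the image of the ABox. A model of $\mathcal T_2$ is obtained symmetrically from right-infinite words. The ABox is thus consistent with each TBox, and $Q_1\not\subseteq Q_2$. ∎
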